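# Optimal Parallel Algorithms for Making Every Block Residual Small

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many parallel gradient rounds are needed to make every block $\varepsilon$-stationary when minimizing the sum of a smooth function and a block separable convex one. The assumptions are the classical Euclidean ones: the gradient is $L$-Lipschitz and, in the convex case, a solution lies within distance $R$. Methods that stay in the span of the gradients need order $(LR/\varepsilon)^{1/2}$ rounds. We show that, for scalar blocks, the true complexity is $\Theta((LR/\varepsilon)^{2/5})$, and we find its exact dependence on the block size. The gain comes from a selective scheme, in which a block moves only after its residual has crossed a threshold. For $\ell$-weakly convex problems the same scheme reduces the factor $(L/\ell)^{1/2}$ to $(L/\ell)^{1/3}$, which is optimal for deterministic methods up to a logarithm. For nonconvex functions with Lipschitz Hessian it reduces $\varepsilon^{-7/4}$ to $\varepsilon^{-5/3}$. None of these bounds depends on the number of blocks.

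**Keywords:** Parallel optimization, block selection, oracle complexity, stationarity, Lasso.

## 1. Introduction

Many large problems in signal processing and statistical learning take the form

$$\min_{x\in X}\;V(x)\triangleq F(x)+G(x),\tag{1}$$

where $F$ is smooth and $G$ is convex and separable over $N$ blocks of variables. Separability makes (1) well suited to parallel computation: once a gradient of $F$ is available, all blocks can solve their own subproblems at the same time. The running time is then governed by the number of such rounds.

Facchinei, Sagratella and Scutari [1], [2] proposed a parallel framework for (1) that monitors the *largest block residual* and may update only the blocks whose residual is comparable to it. They observed experimentally that this can be faster than updating all blocks. Later analyses of greedy rules [3], [4] show savings in the number of coordinate updates, but not in the number of rounds. Complexity theory even seems to exclude such savings, since accelerated methods that treat all blocks alike are already optimal for the objective value and for the Euclidean norm of the residual [5]–[9].

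However, the largest residual is neither of these quantities. It is also what common stopping tests check, for example that of L-BFGS-B [10]. To our knowledge, the best dimension-free guarantees for it under the standard assumptions come from bounding it by the Euclidean norm.

In this paper we show that those guarantees have the wrong exponents. The table gives the leading terms for scalar blocks, with $\Delta_0$ the initial objective gap.

| Class of $F$ | Previous bound | This paper | Lower bound proved here |
|---|---|---|---|
| convex | $(LR/\varepsilon)^{1/2}$ [8], [9] | $(LR/\varepsilon)^{2/5}$ | matching |
| $\ell$-weakly convex | $L^{1/2}\ell^{1/2}\Delta_0\varepsilon^{-2}$ [11] | $L^{1/3}\ell^{2/3}\Delta_0\varepsilon^{-2}$ | matching up to a logarithm |
| Lipschitz Hessian, $G\equiv0$ | $\varepsilon^{-7/4}$ [12], [13] | $\varepsilon^{-5/3}$ | none |

These results have the following features: i) they require no sparsity, error bound or other assumption beyond the classical ones; ii) the convex rate is optimal even among randomized methods, and no method confined to the span of its gradients attains it; iii) the exponent $5/3$ is below the deterministic lower bound $12/7$ known for the Euclidean norm [14]; and iv) all three rates come from one selective algorithm.

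Small gradients in non-Euclidean norms are studied in [15], [16]. There the residual is measured in the dual of the norm used for smoothness and for the initial distance, so a max-norm guarantee needs an $\ell_1$ bound on that distance. Closer to us is the recent solution of a problem of Guzmán [17]. Over an $\ell_1$ ball, the *objective gap* of a Euclidean-smooth convex function can be reduced at rate $T^{-3}$. This was proved for quadratics in [18], and in general, up to logarithms, in [19], [20]. Our inner loop plays the role of those methods. We analyze it from scratch because we need composite objectives, blocks, and a proof that uses convexity only at points the algorithm can inspect. The main point of the paper is that this effect yields faster rates on problems that have no $\ell_1$ structure at all.

Several other ideas are borrowed. Running an accelerated method first goes back to [7]. Our outer loop is a version of the recursive regularization of [21], with norms in place of squared norms. The localization step combines the center of gravity method [22] with the translated prior argument used for exponential weights [23]. The nonconvex reductions follow [11], [12]. The lower bounds build on the Wishart technique of [24], the smoothed resisting oracles of [25], and the chains of [14].

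## 2. Problem Definition

In Problem (1), $x=(x_1,\dots,x_N)\in\mathbb R^n$ with $x_i\in\mathbb R^{n_i}$, $X=X_1\times\dots\times X_N$, and $G(x)=\sum_i g_i(x_i)$. We set $g_i=+\infty$ outside $X_i$ and $m\triangleq\max_i n_i$. The Euclidean norm is $\|\cdot\|$, and $\|x\|_{2,1}\triangleq\sum_i\|x_i\|$. Our blanket assumptions are:

- **(A1)** Each $g_i$ is proper, closed and convex, with domain $X_i$;
- **(A2)** $F$ is $C^1$ on $\mathbb R^n$, and $\nabla F$ is $L$-Lipschitz in the Euclidean norm;
- **(A3)** $V^*\triangleq\inf V>-\infty$.

The block residuals and their maximum are

$$E_i(x)\triangleq\operatorname{dist}\big(0,\nabla_iF(x)+\partial g_i(x_i)\big),\qquad M(x)\triangleq\max_iE_i(x).$$

Given $x^0\in X$, we want a point with $M(x)\le\varepsilon$. We write $\Delta_0\triangleq V(x^0)-V^*$. Some instances follow.

- If $G\equiv0$ and $m=1$, then $M(x)=\|\nabla F(x)\|_\infty$.
- For the Lasso, $F(x)=\|Ax-b\|^2$, $G(x)=\mu\|x\|_1$ and $m=1$. If $M(x)\le\varepsilon\le\mu$, then $x$ exactly solves a weighted Lasso with all weights in $[\mu-\varepsilon,\mu+\varepsilon]$.
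- If $-F$ is the dual function of a strongly convex problem with linear equality constraints, $G\equiv0$ and $m=1$, then $M(x)$ is the largest constraint violation of the associated primal point.
- If a block subproblem of [1] is strongly convex with modulus $\tau$, its solution is within $E_i(x)/\tau$ of $x_i$. Thus $M$ controls the quantity monitored in [1], whichever approximation of $F$ is used there.

A *round* consists of at most two evaluations of $(F,\nabla F)$ and of $G$, and the parallel solution of one convex subproblem per block. All constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are universal.

## 3. Main Results

We first build a procedure that, given $\Delta>0$, either lowers $V$ by $\Delta$ or finds a point with $M\le\varepsilon$. It works in stages $j=0,1,\dots$, with parameters

$$\delta_j=\frac{\Delta}{2^{j}},\qquad \lambda_j=\frac{\varepsilon}{10}\Big(\frac45\Big)^j,\qquad k_j=\Big\lceil\Big(\frac{mL\delta_j}{\lambda_j^2}\Big)^{1/3}\Big\rceil,\qquad \sigma_j=\sqrt{\frac{k_j\delta_j}{2L}}.\tag{2}$$

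All four sequences are nonincreasing, and $\sum_j\lambda_j=\varepsilon/2$. The procedure has three ingredients.

**Charging for movement.** Stage $j$ starts from a point $x^j$ and works on

$$V_j\triangleq F+G_j,\qquad G_j(z)\triangleq G(z)+\sum_{l=0}^{j}\lambda_l\|z-x^l\|_{2,1}.$$

We also set $V_{-1}=V$. The penalties change each block residual by at most $\varepsilon/2$, regardless of $N$. They keep blocks with small residual at rest, and they confine the points that improve on $x^j$ to a ball of the norm $\|\cdot\|_{2,1}$.

**Parallel steps.** Since $G_j$ is separable, the Jacobi step

$$\mathcal J_j(y)\triangleq\operatorname*{argmin}_z\Big\{\nabla F(y)^T(z-y)+\frac L2\|z-y\|^2+G_j(z)\Big\}$$

splits into $N$ independent strongly convex subproblems.

**Learning from rejected steps.** The algorithm keeps a log-concave probability density $\pi$ that describes where better points may lie, and extrapolates toward its mean. A step that does not lower $V_j$ enough yields a half-space containing all substantially better points. This half-space is used to update $\pi$.

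---

**Algorithm 1: Selective Localization Algorithm**

**Data:** $x^0\in X$, $\Delta>0$, $\varepsilon>0$. Let $J$ be the least positive integer with $\delta_J\le\varepsilon^2/(32L)$. Set $j=0$.

**(S.1)** If $j=J$: STOP and return $\bar x=\mathcal J_{J-1}(x^J)$.

**(S.2)** Set $x=x^j$ and $\pi(z)\propto\exp\big(-6\sqrt m\,\|z-x^j\|_{2,1}/\sigma_j\big)$.

**(S.3)** Repeat $45k_j$ times:

- Let $c$ be the mean of $\pi$. Set $y=x+(c-x)/k_j$ and compute $\hat y=\mathcal J_j(y)$ in parallel.
- *Serious step.* If $V_j(\hat y)\le V_j(x)-\delta_j/(4k_j)$, set $x\leftarrow\hat y$.
- *Null step.* Otherwise keep $x$. If $\hat y\ne y$, set $u=(y-\hat y)/\|y-\hat y\|$, multiply $\pi(z)$ by $\exp\big(-[1+u^T(z-c)/\sigma_j]_+\big)$, and normalize.

**(S.4)** Set $x^{j+1}=x$, $j\leftarrow j+1$, and go to (S.1).

---

The points $y$ in (S.3) are the *query points*. The values taken by $x$, together with $\bar x$, are the *accepted points*. Convexity enters only through the following condition, which can be checked after the run:

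$$F(a)\ge F(y)+\nabla F(y)^T(a-y)\quad\text{for all accepted points }a\text{ and query points }y.\tag{C}$$

All proofs are in the Appendix.

**Theorem 1.** *Under A1–A3, Algorithm 1 stops after $O\big(1+(mL\Delta/\varepsilon^2)^{1/3}\big)$ rounds. If (C) holds, in particular if $F$ is convex, then either $V(\bar x)<V(x^0)-\Delta$ or $M(\bar x)\le\varepsilon$.*

For convex problems we call Algorithm 1 once, after a run of FISTA [5]. For nonconvex problems we call it repeatedly on proximal regularizations of $F$. This gives our main result.

**Theorem 2.** *Under A1–A3, a deterministic method finds a point with $M(x)\le\varepsilon$ within the following number of rounds.*

*(a) If $F$ is convex, a minimizer of $V$ lies within Euclidean distance $R$ of $x^0$, and $\varepsilon\le LR$:*

$$O\Big(m^{1/5}\big(LR/\varepsilon\big)^{2/5}\Big).$$

*(b) If $F$ is $\ell$-weakly convex, that is, $F+\frac\ell2\|\cdot\|^2$ is convex, with $0<\ell\le L$:*

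$$O\Big(\big(mL/\ell\big)^{1/3}\big(1+\ell\Delta_0/\varepsilon^2\big)\Big).$$

*(c) If $G\equiv0$, $m=1$, $\nabla^2F$ is $H$-Lipschitz in the Euclidean operator norm, and $\varepsilon\le L^2/(100H)$:*

$$O\Big((LH)^{1/3}\Delta_0\,\varepsilon^{-5/3}+\big(L^2/(H\varepsilon)\big)^{1/6}\Big).$$

Thus, for convex problems with blocks of bounded size, $T$ rounds reduce the largest residual to $O(LR/T^{5/2})$. The best possible rate for the Euclidean residual is $LR/T^2$.

**On the selection of the blocks.** Algorithm 1 contains no explicit selection rule, but the penalties enforce one. Say that block $i$ is *activated* the first time a Jacobi step is taken at a point $y$ with

$$\operatorname{dist}\big(0,\nabla_iF(y)+\partial g_i(x_i^0)\big)>\varepsilon/10 .$$

**Proposition 3.** *Until it is activated, block $i$ equals $x_i^0$ in all the points $x,c,y,\hat y,\bar x$. If $V(x^0)-V^*\le\Delta$ and $\sum_iE_i(x^0)^2\le8L\Delta$, then at most $O\big((1+mL\Delta/\varepsilon^2)^{7/3}\big)$ blocks are ever activated.*

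One proximal gradient step from any point with gap at most $\Delta$ enforces both hypotheses (see Lemma 5). In case (a), therefore, the improvement over FISTA is obtained by moving a number of blocks that is bounded independently of $N$.

**On the computation of $c$.** By Proposition 3, the mean has to be computed only on the activated blocks. It need not be exact. The proofs of Theorems 1 and 2 use only that

$$\text{every closed half-space containing }c\text{ has }\pi\text{-mass at least }1/3.\tag{3}$$

For a log-concave density, a half-space containing the mean has mass at least $1/e$. A half-space containing a point at distance $t$ from the mean, in isotropic coordinates, has mass at least $1/e-t$ [26, Sec. 5]. Hence an empirical mean obtained by polynomial-time log-concave sampling [26] satisfies (3) with high probability. This computation uses no evaluation of $F$. It is nevertheless expensive, and we make no claim about practical running times.

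**Example: Lasso and group Lasso.** Here $L=2\|A\|^2$, and a round requires a constant number of products with $A$ and $A^T$. For groups of size at most $m$, all optimality conditions are met within $\varepsilon$ after $O\big(m^{1/5}(\|A\|^2R/\varepsilon)^{2/5}\big)$ products. This holds for every matrix $A$ and every value of the regularization weight.

## 4. Lower Bounds

We now compare Theorem 2 with what other methods can achieve. An *evaluation* returns $F(y)$ and $\nabla F(y)$ at a point $y$ chosen by the method. A *span method* is one whose evaluation points and output lie in $x^0$ plus the span of the gradients seen earlier. For $G\equiv0$, this class contains FISTA, the methods of [8], [9], conjugate gradients, and BFGS started from a multiple of the identity. It also contains the full Jacobi scheme of [1] with linearized $F$ and a common Euclidean proximal term.

**Theorem 4.** *Let $G\equiv0$ and $x^0=0$, and let all blocks have size $m$. There are universal constants $\kappa,Q_0>0$ for which the following hold.*

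*(a) Let $Q=LR/\varepsilon\ge Q_0$, $T=\min\{m^{1/5}Q^{2/5},Q^{1/2}\}$ and $n\ge T$. For every randomized method making at most $\kappa T$ evaluations, there is a convex quadratic $F$ as in Theorem 2(a) on which the output has $M>\varepsilon$ with probability at least $1/2$.*

*(b) Fix $\Delta_0>0$ and $0<\ell\le L$ with $m\le\sqrt{L/\ell}$, and let $T=(mL/\ell)^{1/3}\ell\Delta_0/\varepsilon^2$. Let $\varepsilon$ be small enough and then $N$ large enough. For every deterministic method making at most $\kappa T/\log T$ evaluations, there is an $F$ as in Theorem 2(b), with initial gap at most $\Delta_0$, on which the output has $M>\varepsilon$.*

*(c) For every $t<n$ there is a convex quadratic $F$ as in Theorem 2(a) on which the output of every span method making $t$ evaluations has $M\ge LR/(4(t+1)^2)$.*

The method of [9] reduces the Euclidean residual of a convex composite problem to $\varepsilon$ in $O(Q^{1/2})$ rounds. Together with Theorems 2(a) and 4(a), this shows that the dimension-free complexity of the convex problem is

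$$\Theta\Big(\min\big\{m^{1/5}(LR/\varepsilon)^{2/5},\ (LR/\varepsilon)^{1/2}\big\}\Big),$$

for deterministic and randomized methods alike. By part (c), span methods need order $(LR/\varepsilon)^{1/2}$ rounds for every block size.

## 5. Conclusions

Making every block residual small takes polynomially fewer rounds than making the Euclidean residual small, and on convex problems the gain requires leaving the span of the gradients. We found the exact complexity for convex problems, and the deterministic complexity up to a logarithm for weakly convex ones. This gives a worst-case counterpart to the observation in [1] that selective updates can be faster than full ones. We do not claim that the simple rule of [1] attains these rates, and we do not know whether the exponent $5/3$ in Theorem 2(c) is optimal.

## 6. Appendix: Proofs

### 6.1 Intermediate results

The first lemma is standard [5]. We include its proof to show where convexity is used. It also holds for the unpenalized step, with $G$ and $V$ in place of $G_j$ and $V_j$.

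**Lemma 5.** *Let $\hat y=\mathcal J_j(y)$ and $p=L(y-\hat y)$.*

*(i) The set $\nabla F(\hat y)+\partial G_j(\hat y)$ contains a vector of norm at most $2\|p\|$.*

*(ii) If $F(z)\ge F(y)+\nabla F(y)^T(z-y)$, in particular if $z=y$, then*

$$V_j(z)\ge V_j(\hat y)+p^T(z-y)+\|p\|^2/(2L).$$

**Proof.** Optimality of $\hat y$ gives $p-\nabla F(y)\in\partial G_j(\hat y)$. The vector $p+\nabla F(\hat y)-\nabla F(y)$ proves (i). For (ii), the subgradient inequality gives

$$G_j(z)\ge G_j(\hat y)+(p-\nabla F(y))^T(z-\hat y).$$

The hypothesis and the descent lemma give

$$F(z)\ge F(\hat y)+\nabla F(y)^T(z-\hat y)-\|p\|^2/(2L).$$

Add the two inequalities and use $z-\hat y=z-y+p/L$. $\square$

**Lemma 6.** *Suppose that in stage $j$ the density has been updated $t$ times, with pairs $(c_1,u_1),\dots,(c_t,u_t)$. Write $\sigma=\sigma_j$.*

*(i) If a point $z$ satisfies $u_l^T(z-c_l)\le-\sigma$ for all $l\le t$, then $t\le60\sqrt m\,\|z-x^j\|_{2,1}/\sigma$.*

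*(ii) The mean $c$ of the current density satisfies $\|c-x^j\|\le(2.1\,t+1.2)\,\sigma$.*

**Proof.** Put $s=\sigma/(6\sqrt m)$ and $h_l(v)=[1+u_l^T(v-c_l)/\sigma]_+$. Let $\pi_0$ be the initial density, and set

$$Z_t=\int e^{-\sum_{l\le t}h_l(v)}\,\pi_0(v)\,dv,\qquad \pi_t=Z_t^{-1}e^{-\sum_{l\le t}h_l}\,\pi_0 .$$

Each $\pi_l$ is log-concave, so (3) applies. The ratio $Z_l/Z_{l-1}$ is the $\pi_{l-1}$-mean of $e^{-h_l}$. We have $h_l\ge0$ everywhere, $h_l\ge1$ on one side of the hyperplane $u_l^T(v-c_l)=0$, and $h_l\le1$ on the other. Hence

$$e^{-2.1}\le\frac1{3e}\le\frac{Z_l}{Z_{l-1}}\le1-\frac{1-e^{-1}}3\le e^{-0.22}.\tag{4}$$

Let $\zeta$ have density $\pi_0(x^j+\cdot)$. Its blocks are independent and rotation invariant, and $\|\zeta_i\|$ has the Gamma law with shape $n_i$ and scale $s$. Thus $\zeta_i$ has covariance $(n_i+1)s^2I\preceq2ms^2I$. By symmetry, every unit vector $u$ satisfies

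$$\mathbb E[u^T\zeta]_+\le\tfrac12\sqrt{2m}\,s\le0.12\,\sigma .$$

(i) The hypothesis gives $h_l(z+\zeta)\le[u_l^T\zeta]_+/\sigma$. The triangle inequality gives $\pi_0(z+\zeta)\ge e^{-\|z-x^j\|_{2,1}/s}\,\pi_0(x^j+\zeta)$. Substituting $v=z+\zeta$ in $Z_t$ and using Jensen's inequality, we get

$$Z_t\ge e^{-\|z-x^j\|_{2,1}/s}\;\mathbb E\,e^{-\sum_l[u_l^T\zeta]_+/\sigma}\ge\exp\big(-\|z-x^j\|_{2,1}/s-0.12\,t\big).$$

By (4), $Z_t\le e^{-0.22t}$. Therefore $0.1\,t\le\|z-x^j\|_{2,1}/s$, which is the claim.

(ii) The moment generating function of $\zeta_i$ is $(1-s^2\|\theta\|^2)^{-(n_i+1)/2}$ for $s\|\theta\|<1$. Since $-\ln(1-r)\le2r$ on $[0,1/2]$, every unit vector $u$ satisfies $\mathbb E\,e^{u^T\zeta/\sigma}\le e^{1/18}$. Take $u$ in the direction of $c-x^j$. By (3), the bound $\pi_t\le\pi_0/Z_t$, (4) and Markov's inequality,

$$\tfrac13\le\pi_t\{v:u^T(v-c)\ge0\}\le\exp\big(2.1\,t+\tfrac1{18}-\|c-x^j\|/\sigma\big).$$

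The claim follows from $\ln3+1/18<1.2$. $\square$

**Lemma 7.** *Whether or not (C) holds, every accepted point $a$ and every query point $y$ satisfy*

$$V(a)+\lambda_0\|a-x^0\|_{2,1}\le V(x^0),\qquad \|y-x^0\|\le\max_{a'\text{ accepted}}\|a'-x^0\|+95\,\sigma_0 .$$

**Proof.** The value $V_j(x)$ does not increase during stage $j$, and $V_j(x^j)=V_{j-1}(x^j)$. Also, $V_{J-1}(\bar x)\le V_{J-1}(x^J)$ by Lemma 5(ii). Since $V_0\le V_j$ for $j\ge0$, the first inequality follows. For the second, write

$$y=\Big(1-\frac1{k_j}\Big)x+\frac1{k_j}x^j+\frac1{k_j}(c-x^j)$$

and apply Lemma 6(ii) with $t\le45k_j-1$. $\square$

The last lemma rests on the Schur complement argument of [24].

**Lemma 8.** *Let $W=BB^T$, where $B$ is a $d\times\nu$ matrix of independent standard Gaussians. Consider a deterministic procedure that makes $t\le d/100$ adaptively chosen products with $W$. The laws of its answers for $\nu=d$ and $\nu=d-1$ are within $0.1$ in total variation.*

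**Proof.** We may assume that the first vector has unit length. In an orthonormal basis starting with that vector,

$$W=\begin{pmatrix}\alpha&\sqrt\alpha\,\xi^T\\ \sqrt\alpha\,\xi&\xi\xi^T+W'\end{pmatrix}.$$

Here $\alpha\sim\chi^2_\nu$, $\xi\sim N(0,I_{d-1})$, and $W'$ is of the same type as $W$ with parameters $(d-1,\nu-1)$. The three are independent. To see this, multiply $B$ on the right by an orthogonal matrix that maps its first row to $(\sqrt\alpha,0,\dots,0)$.

The first answer is a function of $(\alpha,\xi)$. Each later answer can be computed from $(\alpha,\xi)$ and one product with $W'$. By induction, the answers are distributed as a function, not depending on $\nu$, of independent variables $\alpha_l\sim\chi^2_{\nu-l}$ and $\xi_l\sim N(0,I_{d-1-l})$, $0\le l<t$.

Let $\psi$ be the digamma function. The two Kullback–Leibler divergences between $\chi^2_r$ and $\chi^2_{r-1}$ sum to $\frac12[\psi(\frac r2)-\psi(\frac{r-1}2)]$. This is at most $1/(r-1)$, because $\psi$ is increasing and $\psi(a+1)-\psi(a)=1/a$. The total divergence is therefore at most $t/(d-t)\le1/99$, and Pinsker's inequality concludes the proof. $\square$

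### 6.2 Proof of Theorem 1

Put $K=L\Delta/\varepsilon^2$. Then $k_j=\lceil(100\,mK(25/32)^j)^{1/3}\rceil$ and $J=O(1+\log(1+K))$. Summing over the stages gives $O(1+(mK)^{1/3})$ rounds.

Now assume (C) and $V(\bar x)\ge V(x^0)-\Delta$. Define

$$D_j\triangleq V_{j-1}(x^j)-V_{j-1}(\bar x),\qquad 0\le j\le J .$$

We prove by induction that $D_j\le\delta_j$. This holds for $j=0$ by assumption. Suppose that $D_j\le\delta_j$ but $D_{j+1}>\delta_j/2$. Since $V_j(x)$ does not increase, every value of $x$ in stage $j$ satisfies

$$\frac{\delta_j}2<V_j(x)-V_j(\bar x)\le V_j(x^j)-V_j(\bar x)\le\delta_j-\lambda_j\|\bar x-x^j\|_{2,1}.\tag{5}$$

Hence the stage has fewer than $2k_j$ serious steps, and $\|\bar x-x^j\|_{2,1}<\delta_j/(2\lambda_j)$.

Consider a null step, and let $p=L(y-\hat y)$. By (C), Lemma 5(ii) applies at $z=x$ and at $z=\bar x$. Combining the two inequalities with weights $1-1/k_j$ and $1/k_j$ gives

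$$V_j(x)-\frac{V_j(x)-V_j(\bar x)}{k_j}\ge V_j(\hat y)+\frac{p^T(\bar x-c)}{k_j}+\frac{\|p\|^2}{2L}.$$

In a null step $V_j(\hat y)>V_j(x)-\delta_j/(4k_j)$. Together with (5), this yields

$$p^T(\bar x-c)<-\frac{\delta_j}4-\frac{k_j\|p\|^2}{2L}\le-\sigma_j\|p\|,$$

where the last step is the arithmetic–geometric mean inequality. Thus $p\ne0$, the density is updated, and $u^T(\bar x-c)\le-\sigma_j$. By Lemma 6(i) and (2), the number of null steps is at most

$$\frac{60\sqrt m\,\delta_j}{2\lambda_j\sigma_j}=60\sqrt{\frac{mL\delta_j}{2\lambda_j^2k_j}}\le\frac{60}{\sqrt2}\,k_j<43k_j .$$

The stage would then have fewer than $45k_j$ steps, a contradiction. This completes the induction.

Finally, let $p=L(x^J-\bar x)$. Lemma 5(ii) with $z=y=x^J$ gives

$$\frac{\|p\|^2}{2L}\le D_J\le\frac{\varepsilon^2}{32L},$$

so $\|p\|\le\varepsilon/4$. By Lemma 5(i), $\nabla F(\bar x)+\partial G_{J-1}(\bar x)$ contains a vector of norm at most $\varepsilon/2$. The penalty $\sum_{l<J}\lambda_l\|\cdot-x^l\|_{2,1}$ is finite and convex, so the subdifferential sum rule applies. Each block of each of its subgradients has norm at most $\sum_l\lambda_l\le\varepsilon/2$. Hence $E_i(\bar x)\le\varepsilon$ for all $i$. $\square$

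### 6.3 Proof of Theorem 2

**(a)** Let $Q=LR/\varepsilon$ and $T=\lceil(mQ^2)^{1/5}\rceil$. After $T$ iterations, FISTA reaches a point with gap at most $\Delta\triangleq2LR^2/T^2$ [5]. Run Algorithm 1 from that point with this $\Delta$. The first alternative of Theorem 1 is impossible, so $M(\bar x)\le\varepsilon$. Since $mL\Delta/\varepsilon^2=2mQ^2/T^2\le2T^3$, the total number of rounds is $O(T)$.

**(b) and (c).** In case (c), set $\ell=10\sqrt{H\varepsilon}$, so that $\ell\le L$. In both cases put

$$\Delta=\frac{\varepsilon^2}{8\ell},\qquad\varrho=\frac{\varepsilon}{2\ell}.$$

We keep an outer iterate $w$, initially $x^0$. Run Algorithm 1 from $w$ on $\tilde F=F+\frac\ell2\|\cdot-w\|^2$ and $G$, with Lipschitz constant $2L$, parameter $\Delta$ and tolerance $\varepsilon/2$. This takes $O((mL/\ell)^{1/3})$ rounds. We show that each such call either solves the problem or yields a new outer iterate that lowers $V$ by more than $\Delta$.

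If some accepted point $a$ has $V(a)<V(w)-\Delta$, we move to it. Otherwise, Lemma 7 gives $\frac\ell2\|a-w\|^2\le V(w)-V(a)\le\Delta$, that is,

$$\|a-w\|\le\varrho\quad\text{for all accepted points }a.\tag{6}$$

Moreover, the first alternative of Theorem 1 fails for $\tilde F+G$.

Suppose that (C) holds for $\tilde F$, as it always does in case (b). Then the block residuals of $\tilde F+G$ at $\bar x$ are at most $\varepsilon/2$. By (6), $M(\bar x)\le\varepsilon/2+\ell\varrho=\varepsilon$, and we stop.

It remains to treat case (c) when (C) fails for a pair $(a,y)$. Such a pair can be found from the stored evaluations. In this call $k_0=\lceil(100L/\ell)^{1/3}\rceil\le6L/\ell$, so

$$\sigma_0^2=\frac{k_0\Delta}{4L}\le\varrho^2 .$$

By (6) and Lemma 7, the segment $[a,y]$ lies within $96\varrho$ of $w$. Let $v=(a-y)/\|a-y\|$. By Taylor's theorem, $v^T\nabla^2\tilde F\,v<0$ at some point of this segment. Hence

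$$v^T\nabla^2F(w)\,v\le-\ell+96H\varrho=-0.52\,\ell\le-\ell/2 .$$

Choose the sign of $v$ so that $\nabla F(w)^Tv\le0$, and move to $w^+=w+(\ell/H)v$. Then

$$F(w^+)-F(w)\le-\frac{\ell^3}{4H^2}+\frac{\ell^3}{6H^2}=-\frac{10^4\varepsilon^2}{12\,\ell}<-\Delta .$$

There are therefore at most $1+8\ell\Delta_0/\varepsilon^2$ calls. This proves (b). Substituting $m=1$ and $\ell=10\sqrt{H\varepsilon}$ in the same bound proves (c). $\square$

### 6.4 Proof of Proposition 3

We argue by induction on the rounds. Suppose that block $i$ has not been activated up to and including the current round. All earlier points have $i$-th block $x_i^0$, so all earlier vectors $u$ have $i$-th block zero. Under $\pi$, block $i$ is then independent of the others and symmetric about $x_i^0$. Hence $c_i=y_i=x_i^0$.

The subdifferential of the $i$-th subproblem at $x_i^0$ contains $\nabla_iF(y)+\partial g_i(x_i^0)$ plus the closed ball of radius $\lambda_0=\varepsilon/10$. It thus contains $0$, and $\hat y_i=x_i^0$. The same argument applies to the final step.

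A block activated at $y$ satisfies $E_i(x^0)+\|\nabla_iF(y)-\nabla_iF(x^0)\|>\lambda_0$. By Lemma 7, $\|y-x^0\|\le\Delta/\lambda_0+95\sigma_0$. With $K=L\Delta/\varepsilon^2$, a round therefore activates at most

$$\lambda_0^{-2}\big(\sqrt{8L\Delta}+L\Delta/\lambda_0+95L\sigma_0\big)^2=O(K+K^2+k_0K)$$

blocks. Multiplying by the number of rounds gives the claim. $\square$

### 6.5 Proof of Theorem 4

In each construction, $F$ does not depend on the coordinates that are not mentioned.

**(a)** Let $W$ be as in Lemma 8, with $d\ge100$, and let $e_1$ be the first coordinate vector. Consider a procedure that makes at most $d/100-1$ products and outputs a vector $x$. Append the product $Wx$ to its answers.

If $\nu=d-1$, the kernel of $W$ is spanned by a uniformly distributed unit vector $v$, and $\|Wx-e_1\|\ge|v_1|$ for all $x$. The density of $v_1$ is at most $\sqrt{d/(2\pi)}$. Therefore the event

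$$\|Wx-e_1\|\ge\frac1{10\sqrt d}\tag{7}$$

has probability at least $0.9$. This event is determined by the answers, so by Lemma 8 it has probability at least $0.8$ when $\nu=d$. Conditioning on the random seed extends this to randomized procedures.

Let now $\nu=d$. We use three standard facts: $\mathbb E\|B\|\le2\sqrt d$; the variable $1/(W^{-1})_{11}$ has law $\chi_1^2$; and $\Pr(\|B^{-1}\|\ge r\sqrt d)\le2.35/r$ [27]. Since $\|W^{-1}e_1\|^2\le\|W^{-1}\|\,(W^{-1})_{11}$, there is a universal $C\ge1$ such that, with probability at least $0.9$,

$$\|W\|\le Cd,\qquad\|W^{-1}e_1\|\le C\sqrt d.\tag{8}$$

Take $d=\lfloor T/(5C)\rfloor$ and define, on the first $d$ coordinates,

$$F(x)=\frac L{Cd}\Big(\frac12x^TWx-\beta\,e_1^Tx\Big),\qquad\beta=\frac R{C\sqrt d}.$$

Under (8), $F$ belongs to the required class. Each evaluation can be simulated by one product with $W$. For suitable $\kappa$ and $Q_0$ we have $\kappa T\le d/100-1$.

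Apply (7) to the output divided by $\beta$. With probability at least $0.7$, (8) holds and $\|\nabla F\|\ge LR/(10C^2d^2)$ at the output. The gradient is supported on $\lceil d/m\rceil$ blocks, and

$$d^2\sqrt{\lceil d/m\rceil}\le d^2+\frac{d^{5/2}}{\sqrt m}\le\frac{2Q}{25C^2}.$$

On that event, therefore, $M\ge\frac54\varepsilon$. By averaging, some fixed $W$ satisfying (8) makes the method fail with probability at least $1/2$.

**(b)** We chain $P$ copies of a hard convex problem. Each copy hides a key, and the next copy is invisible until that key is used.

*The family.* Set

$$d=\max\Big\{1,\Big\lfloor\tfrac12(mL/\ell)^{1/3}\Big\rfloor\Big\},\qquad \beta=\sqrt{d\lceil d/m\rceil},$$

$$D=\lceil32\ln(2T)\rceil,\qquad P=\Big\lfloor\frac{\ell\Delta_0}{3\cdot10^4D\varepsilon^2}\Big\rfloor .$$

Since $m\le\sqrt{L/\ell}$, we have $d\beta^2\le L/\ell$. For small $\varepsilon$ we have $P\ge1$, $Pd\le T$ and $Pd=\Theta(T/\log T)$.

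The variables are $v_j\in\mathbb R^d$ and $t_j\in\mathbb R^D$ for $j=1,\dots,P$. Each $v_j$ occupies $\lceil d/m\rceil$ blocks of its own. Let $\mathcal B$ be the box defined by $\|v_j\|_\infty\le1/\beta$ and $\|t_j\|_\infty\le1/\sqrt D$ for all $j$.

A member of the family is specified by keys $s_j\in\{\pm1/\sqrt D\}^D$ and, for each $j$, signed coordinate vectors $a_{j,1},\dots,a_{j,d}$ with distinct supports. Put $b_0=1$ and $b_j=s_j^Tt_j$, and define

$$\Gamma(b)=2-16\big[b-\tfrac12\big]_+^2,\qquad h_{j,i}=-\beta\,a_{j,i}^Tv_j-\frac i{4d},$$

$$f_j=\max\Big\{\Gamma(b_{j-1}),\ h_{j,1},\dots,h_{j,d},\ -\frac{3+b_j}4\Big\}.$$

We call the first piece of $f_j$ the gate and the last one the key piece. Let $f=\sum_jf_j$ on $\mathcal B$ and $f=+\infty$ elsewhere. On $\mathcal B$ we have $|b_j|\le1$ and $-1\le f_j\le2$.

The function $f+16\|\cdot\|^2$ is convex. A subgradient of $f$ is a sum over $j$ of convex combinations of the gradients of the active pieces of $f_j$, plus a normal vector to $\mathcal B$.

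*Subgradients are large when $b_P<1$.* Let $j$ be the first index with $b_j<1$. Then $\Gamma(b_{j-1})=-2$, so the gate of $f_j$ is inactive. Given a subgradient, let $\theta_1,\dots,\theta_d$ be the weights of the pieces $h_{j,i}$, and let $\theta$ be the weight of the key piece. These weights sum to one.

Suppose that $\theta\ge1/2$. Since $t_j\ne s_j$, some coordinate of $t_j$ can move toward the corresponding coordinate of $s_j$ inside $\mathcal B$. Along this direction the key piece contributes $-\theta/(4\sqrt D)$. The gate of $f_{j+1}$, if present, and the normal vector contribute nonpositive amounts. So some entry of the subgradient has modulus at least $1/(8\sqrt D)$.

Suppose instead that $\sum_i\theta_i\ge1/2$. An active piece has $h_{j,i}\ge-1$, so $\beta a_{j,i}^Tv_j<1$ and the direction $a_{j,i}$ is feasible. The component of the subgradient along it is at most $-\beta\theta_i$. The $v_j$ part of the subgradient thus has norm at least $\beta/(2\sqrt d)$, and one of its blocks has norm at least $1/2$.

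In both cases,

$$b_P<1\ \Longrightarrow\ \text{every subgradient of }f\text{ has a block of norm at least }\frac1{8\sqrt D}.\tag{9}$$

*Smoothing.* Let $\Lambda=100\,d\beta^2$ and

$$\Phi(x)=\min_z\Big\{f(z)+\frac\Lambda2\|z-x\|^2\Big\},$$

with unique minimizer $z(x)$. The function $\Phi-\frac\Lambda2\|\cdot\|^2$ is concave. The function $\Phi+32\|\cdot\|^2$ is convex, because the quadratic form $\frac\Lambda2\|z-x\|^2+32\|x\|^2-16\|z\|^2$ is nonnegative. Hence $\Phi$ is $64$-weakly convex with $\Lambda$-Lipschitz gradient. Moreover,

$$\nabla\Phi(x)=\Lambda(x-z(x))\in\partial f(z(x)),\qquad \Phi(0)-\inf\Phi\le3P .$$

Let $(\bar v_j,\bar t_j)_j$ be the projection of $x$ onto $\mathcal B$. The point $z(x)$ is the projection of $x-\gamma/\Lambda$ for a subgradient $\gamma$ of $\sum_jf_j$ at $z(x)$. The $v_j$ and $t_j$ parts of $\gamma$ have norms at most $\beta$ and $17$. Thus, for every member of the family, $z(x)$ lies in

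$$U(x)=\big\{(v_j,t_j)_j\in\mathcal B:\ \|v_j-\bar v_j\|\le\beta/\Lambda,\ \ \|t_j-\bar t_j\|\le0.17\ \text{ for all }j\big\}.$$

Consequently, $\Phi(x)$ and $\nabla\Phi(x)$ are determined by the restriction of $f$ to $U(x)$.

*The adversary.* Number the first $Pd$ queries by pairs $(j,i)$ in lexicographic order, with $j\le P$ and $i\le d$.

At query $(j,i)$, take a coordinate of $\bar v_j$ of largest modulus among those not used by $a_{j,1},\dots,a_{j,i-1}$. Let $a_{j,i}$ be that coordinate vector, signed so that $a_{j,i}^T\bar v_j\le0$.

After query $(j,d)$, choose $s_j$ so that $s_j^T\bar t_j\le1/4$ for all queries made so far. Such a key exists: by Hoeffding's inequality, a uniformly random key violates one such condition with probability at most $e^{-D/32}\le1/(2T)$.

Let $x$ be query $(j,i)$. Whatever later choices are made under these rules, the following hold on $U(x)$.

- For $l\ge j$ we have $b_l\le0.42$. Hence $f_l\equiv2$ for all $l>j$.
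- Each $h_{j,i'}$ differs from its value at $\bar v_j$ by at most $\beta^2/\Lambda=1/(100d)$. At $\bar v_j$ we have $h_{j,i'}\le h_{j,i}-1/(4d)$ for $i'>i$. So these later pieces are inactive.
- We have $h_{j,i}\ge-0.26$, while the key piece of $f_j$ is at most $-1/2$. So the key piece is inactive.

Therefore

$$f=\sum_{l<j}f_l+\max\{\Gamma(b_{j-1}),h_{j,1},\dots,h_{j,i}\}+2(P-j)\quad\text{on }U(x).$$

This expression involves only data that are already fixed. The adversary answers according to it, and all its answers agree with the final $\Phi$.

Count the output of the method as one more query. At each of the $Pd$ queries, $b_P<1$ at $z(x)$. By (9), $\nabla\Phi(x)$ then has a block of norm at least $1/(8\sqrt D)$.

*Scaling.* Finally, let

$$F(x)=\frac{10^4D\varepsilon^2}{\ell}\;\Phi\Big(\frac{\ell\,x}{10^3\sqrt D\,\varepsilon}\Big).$$

This function is $\ell$-weakly convex. Its gradient is Lipschitz with constant $\ell d\beta^2\le L$, and its initial gap is at most $\Delta_0$. After fewer than $Pd$ evaluations, the output has $M\ge\frac54\varepsilon$.

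**(c)** We rotate the classical tridiagonal example [22]. Let $d=t+1$, and let $A$ be the $d\times d$ matrix with $2$ on the diagonal and $-1$ on the two adjacent diagonals. Set

$$f(z)=\frac L4\Big(\frac12z^TAz-\frac R{\sqrt d}\,z_1\Big).$$

Then $\nabla f$ is $L$-Lipschitz. The minimizer has entries $\frac R{\sqrt d}\big(1-\frac i{d+1}\big)$, so its norm is at most $R$.

The vector $v=(1,2,\dots,d)^T$ satisfies $Av=(d+1)e_d$ and $\|v\|\le d^{3/2}$. Hence every $z$ with $z_d=0$ satisfies

$$\frac{|v^T\nabla f(z)|}{\|v\|}=\frac{LR}{4\sqrt d\,\|v\|}\ge\frac{LR}{4d^2}.$$

Let $F(x)=f(Ux)$, where $U$ is orthogonal with first column $v/\|v\|$. Since $A$ is tridiagonal, induction shows that every point $x$ available to a span method after $t$ evaluations has $Ux\in\operatorname{span}\{e_1,\dots,e_t\}$. The first partial derivative of $F$ at such a point equals $v^T\nabla f(Ux)/\|v\|$. Therefore $M(x)\ge LR/(4d^2)$. $\square$

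## References

[1] F. Facchinei, S. Sagratella, and G. Scutari, "Flexible parallel algorithms for big data optimization," arXiv:1311.2444, 2013.

[2] F. Facchinei, G. Scutari, and S. Sagratella, "Parallel selective algorithms for nonconvex big data optimization," *IEEE Trans. Signal Process.*, vol. 63, 2015.

[3] J. Nutini, M. Schmidt, I. H. Laradji, M. Friedlander, and H. Koepke, "Coordinate descent converges faster with the Gauss-Southwell rule than random selection," *ICML*, 2015.

[4] S. P. Karimireddy, A. Koloskova, S. U. Stich, and M. Jaggi, "Efficient greedy coordinate descent for composite problems," *AISTATS*, 2019.

[5] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems," *SIAM J. Imaging Sci.*, vol. 2, 2009.

[6] A. S. Nemirovsky, "Information-based complexity of linear operator equations," *J. Complexity*, vol. 8, 1992.

[7] Y. Nesterov, "How to make the gradients small," *Optima*, no. 88, 2012.

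[8] D. Kim and J. A. Fessler, "Optimizing the efficiency of first-order methods for decreasing the gradient of smooth convex functions," *J. Optim. Theory Appl.*, vol. 188, 2021.

[9] J. Lee, C. Park, and E. K. Ryu, "A geometric structure of acceleration and its role in making gradients small fast," *NeurIPS*, 2021.

[10] C. Zhu, R. H. Byrd, P. Lu, and J. Nocedal, "Algorithm 778: L-BFGS-B," *ACM Trans. Math. Software*, vol. 23, 1997.

[11] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Accelerated methods for nonconvex optimization," *SIAM J. Optim.*, vol. 28, 2018.

[12] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "'Convex until proven guilty': Dimension-free acceleration of gradient descent on non-convex functions," *ICML*, 2017.

[13] H. Li and Z. Lin, "Restarted nonconvex accelerated gradient descent: No more polylogarithmic factor in the $O(\epsilon^{-7/4})$ complexity," *J. Mach. Learn. Res.*, vol. 24, 2023.

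[14] Y. Carmon, J. C. Duchi, O. Hinder, and A. Sidford, "Lower bounds for finding stationary points," Parts I and II, *Math. Program.*, vol. 184, 2020, and vol. 185, 2021.

[15] J. Diakonikolas and C. Guzmán, "Complementary composite minimization, small gradients in general norms, and applications," *Math. Program.*, 2024.

[16] N. Pelleriti, M. Shiran, D. Martínez-Rubio, M. Zimmer, and S. Pokutta, "Optimal gradient-norm minimization in non-Euclidean Hölder-smooth convex optimization," arXiv:2609.01122, 2026.

[17] C. Guzmán, "Open problem: The oracle complexity of smooth convex optimization in nonstandard settings," *COLT*, 2015.

[18] Y. Ouyang, "An $O(1/T^3)$ algorithm for minimizing convex quadratic functions over the $L_1$ ball," arXiv:2609.10314, 2026.

[19] D. Martínez-Rubio, B. Bullins, C. Guzmán, and M. Molina, "Near-optimal acceleration for smooth $\ell_p/\ell_q$ nondual convex first-order oracle optimization," arXiv:2609.21880, 2026.

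[20] T. Loginov, A. Gasnikov, Y. Dorn, A. Shestakov, N. Tupitsa, O. Osmanov, and D. Dvinskikh, "The complexity of convex optimization with mismatched geometry," arXiv:2609.32910, 2026.

[21] Z. Allen-Zhu, "How to make the gradients small stochastically: Even faster convex and nonconvex SGD," *NeurIPS*, 2018.

[22] Y. Nesterov, *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

[23] A. Dalalyan and A. B. Tsybakov, "Aggregation by exponential weighting, sharp PAC-Bayesian bounds and sparsity," *Mach. Learn.*, vol. 72, 2008.

[24] M. Braverman, E. Hazan, M. Simchowitz, and B. Woodworth, "The gradient complexity of linear regression," *COLT*, 2020.

[25] C. Guzmán and A. Nemirovski, "On lower complexity bounds for large-scale smooth convex optimization," *J. Complexity*, vol. 31, 2015.

[26] L. Lovász and S. Vempala, "The geometry of logconcave functions and sampling algorithms," *Random Structures Algorithms*, vol. 30, 2007.

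[27] A. Sankar, D. A. Spielman, and S.-H. Teng, "Smoothed analysis of the condition numbers and growth factors of matrices," *SIAM J. Matrix Anal. Appl.*, vol. 28, 2006.
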